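# Strongly Adaptive Methods Are Second-Order Accurate: Minimax Dynamic Regret under Functional Variation of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Jin and Zhou bounded dynamic regret by strongly adaptive regret and the functional variation $V_T$, which sums the first differences of the losses. We strengthen their theorem. The cost $\tau V_T$ of using blocks of length $\tau$ can be replaced by $\min\{\tau V_T,\tau^2W_T\}$, where $W_T$ sums the *second* differences. When the losses drift smoothly in time, this improves the guarantees of existing strongly adaptive methods from $\tilde O(T^{2/3})$ to $\tilde O(T^{3/5})$ for convex functions, and from $\tilde O(T^{1/2})$ to $\tilde O(T^{1/3})$ for exponentially concave and strongly convex functions. We also show that second order is the limit. For arbitrary simultaneous budgets on the variations of orders $1,\dots,K$, we determine the minimax dynamic regret under stochastic gradient feedback up to constant factors. This holds in every dimension $d\ge2$ for the two curved classes, and in high dimension for the convex class. The optimal algorithm knows none of the budgets. The exponents $3/5$ and $1/3$ remain optimal for losses that are affine in time and, in high dimension, for exact gradients.

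## 1. Introduction

In online convex optimization, a learner picks $w_t$ from a compact convex set $\Omega\subset\mathbb R^d$ in each round $t\in[T]$ and pays $f_t(w_t)$ for a convex loss $f_t$. Two performance measures are designed for changing environments. The *strongly adaptive regret* is the worst static regret on an interval of a given length:

$$
\operatorname{SA-Regret}(T,\tau)=\max_{\mathcal J=[s,s+\tau-1]\subseteq[T]}\Big(\sum_{t\in\mathcal J}f_t(w_t)-\min_{w\in\Omega}\sum_{t\in\mathcal J}f_t(w)\Big).
$$

The *dynamic regret* compares the learner with the minimizers $w_t^*\in\arg\min_\Omega f_t$:

$$
\operatorname{D-Regret}=\sum_{t=1}^T\big(f_t(w_t)-f_t(w_t^*)\big).
$$

To measure change, write $\Delta f_t=f_{t+1}-f_t$ and $\|f\|_\infty=\max_\Omega|f|$. The functional variation of order $k$ is

$$
V_T^{(k)}=\sum_{t=1}^{T-k}\|\Delta^kf_t\|_\infty,\qquad V_T=V_T^{(1)}.
$$

Zhang et al. (2018a, Theorem 3) connected the two regrets. For every partition of $[T]$ into intervals $\mathcal I_i$, with $V_T(i)$ the variation inside $\mathcal I_i$, they proved

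$$
\operatorname{D-Regret}\le\sum_i\big(\operatorname{SA-Regret}(T,|\mathcal I_i|)+2|\mathcal I_i|V_T(i)\big).\tag{1}
$$

They deduced the rates $T^{2/3}V_T^{1/3}\log^{1/3}T$, $d\sqrt{TV_T\log T}$ and $\sqrt{TV_T\log T}$ for convex, exponentially concave (exp-concave) and strongly convex functions.

These rates treat a steady drift and an erratic one alike. Suppose the data distribution in round $t$ is the mixture $(1-t/T)\mathcal D_0+(t/T)\mathcal D_1$. The expected loss is then affine in $t$, but $V_T$ is a constant, so the rates are still about $T^{2/3}$ and $T^{1/2}$. We show that strongly adaptive methods do polynomially better. The relevant quantity is

$$
W_T=\sum_{t=1}^T\|f_{t+1}-2f_t+f_{t-1}\|_\infty,\qquad f_0:=f_1,\quad f_{T+1}:=f_T.
$$

It is never more than $2V_T$, and it is $O(1/T)$ in the example. Our contributions are as follows.

- We prove a conversion theorem that contains (1) as a special case and also exploits $W_T$ (Theorem 2). It needs no assumption beyond those of (1).
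- We give an algorithm that uses one gradient per round and knows neither $V_T$ nor $W_T$ (Theorem 1). Apart from the static regret, its dynamic regret for the three classes is of order
$$\min\{T^{2/3}V_T^{1/3},\,T^{4/5}W_T^{1/5}\},\quad \min\{\sqrt{dTV_T},\,(dT)^{2/3}W_T^{1/3}\},\quad \min\{\sqrt{TV_T},\,T^{2/3}W_T^{1/3}\},$$
with no logarithmic factors.
- We prove that this algorithm is minimax optimal under stochastic gradient feedback, for all budgets on $V_T^{(1)},\dots,V_T^{(K)}$ (Theorem 3). Variations of order three and higher help only through the bound they imply on $W_T$.
- We extend the convex and strongly convex lower bounds to deterministic losses with exact values and subgradients (Theorem 4).

## 2. Related Work

We review the three notions of regret and then the work closest to ours.

### 2.1 Static Regret

Online gradient descent has regret $O(\sqrt T)$ for convex functions (Zinkevich, 2003) and $O(\log T)$ for strongly convex ones. Online Newton step has regret $O(d\log T)$ for exp-concave functions (Hazan et al., 2007).

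### 2.2 Adaptive Regret

Adaptive regret is due to Hazan and Seshadhri (2007), and its strong form to Daniely et al. (2015). We use two known guarantees, both for bounded domains and gradients. The method of Jun et al. (2017) has $\operatorname{SA-Regret}(T,\tau)=O(\sqrt{\tau\log T})$ for convex functions. The IFLH method of Zhang et al. (2018a, Corollaries 6 and 7) has $\operatorname{SA-Regret}(T,\tau)=O(d\log T)$ for exp-concave functions and $O(\log T)$ for strongly convex functions.

### 2.3 Dynamic Regret

For noisy gradients and a known budget on $V_T$, Besbes et al. (2015) found the minimax rates $T^{2/3}V_T^{1/3}$ and $\sqrt{TV_T}$ for convex and strongly convex functions. Chen et al. (2019) studied other norms of the first differences. The feedback model matters here: a learner that can minimize each $f_t$ exactly obtains $O(1+V_T)$ by playing the previous minimizer (see Campolongo and Orabona, 2021).

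A second line of work uses the path-length $P_T$ of the comparators. The optimal rate is $\sqrt{T(1+P_T)}$ for convex functions (Zhang et al., 2018b), and $T^{1/3}P_T^{2/3}$ up to logarithms for curved ones (Baby and Wang, 2021, 2022). Wang et al. (2026a, 2026b) derive these rates from switching and interval regret on general domains, and the latter also treat higher differences of the comparators. Li et al. (2026) determine the dependence on $d$. For convex and exp-concave losses, the minimizers can have path-length of order $T$ while $W_T$ is arbitrarily small.

**Discussions.** Smoothness in time has been studied for multi-armed bandits. Jia et al. (2023) obtained $T^{3/5}$ for Hölder exponent $\beta=2$. Suk (2024) obtained $T^{(\beta+1)/(2\beta+1)}$ up to logarithms for every $\beta$, so in that setting the exponent keeps decreasing towards $1/2$. A recent preprint on one-dimensional Lipschitz bandits (arXiv:2612.11488) has upper bounds that stop improving at $\beta=2$.

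Wang et al. (2026b) show that interval guarantees alone can allow dynamic regret $T^{3/5}$ against a comparator of constant path-length. That result limits a proof technique, whereas our lower bounds apply to all gradient-based learners.

Lemma 1 below is related to the offline fact that an $\varepsilon$-approximate regularization path needs only $O(\varepsilon^{-1/2})$ constant pieces (Giesen et al., 2012; Mairal and Yu, 2012). We know of no earlier minimax analysis of online convex optimization under higher-order functional variation.

## 3. A Unified Discounted Algorithm

This section presents one algorithm for the three function classes. We allow the losses to be observed through random samples.

**Assumption 1.** The diameter of $\Omega$ is at most $B$. The learner observes independent random convex functions $\hat f_1,\dots,\hat f_T$, where $\mathbb E\hat f_t=f_t$ and the subgradients of $\hat f_t$ have norm at most $G$.

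The choice $\hat f_t=f_t$ gives the deterministic setting. We call the problem *$\alpha$-exp-concave* if every $\exp(-\alpha\hat f_t)$ is concave, and *$\lambda$-strongly convex* if every $\hat f_t-\frac\lambda2\|\cdot\|^2$ is convex. These are the two *curved* classes. Under *gradient feedback*, the learner sees only one subgradient $g_t$ of $\hat f_t$ at $w_t$. Throughout, $T\ge2$, and $O(\cdot)$ may hide $G,B,\alpha,\lambda$ but never $d$.

### 3.1 Motivation

Extend $f_t$ and $w_t^*$ to all $t\in\mathbb Z$ by keeping them constant for $t\le1$ and for $t\ge T$. The cost of using the minimizer of round $s$ in round $t$ is

$$
D(t,s)=f_t(w_s^*)-f_t(w_t^*)\ge0.
$$

The proof of (1) bounds each such cost separately. If the costs are summed over time first, their first-order parts cancel.

**Lemma 1.** For all continuous $f_1,\dots,f_T$ and every integer $h\ge0$,

$$
\sum_{t\in\mathbb Z}\big(D(t,t+h)+D(t+h,t)\big)=\sum_{t\in\mathbb Z}(f_{t+h}-2f_t+f_{t-h})(w_t^*)\le\min\{2hV_T,\ h^2W_T\}.
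$$

Moreover, $W_T\le\min\{2V_T,\ 2V_T^{(2)}+2V_T/(T-1)\}$.

The case $h=1$ already improves the bound for exact minimization. Playing $w_{t+1}=w_t^*$ has dynamic regret at most $GB+W_T$, in place of $O(1+V_T)$. With gradients only, we need a learner that competes with minimizers about $\tau$ rounds away, for an unknown $\tau$. Discounting provides one without a logarithmic loss.

### 3.2 Aggregated Discounted Descent

The algorithm works with the surrogate losses

$$
\ell_t(u)=\langle g_t,u-w_t\rangle+\tfrac12\|u-w_t\|_{M_t}^2,
$$

where $\|x\|_M^2=x^\top Mx$. Its parameters are listed below, with $\gamma=\frac12\min\{\frac1{4GB},\alpha\}$.

| Class | $M_t$ | $\kappa$ | $p$ |
|---|---|---|---|
| convex | $0$ | $GB\sqrt T$ | $\infty$ |
| $\alpha$-exp-concave | $\gamma g_tg_t^\top$ | $2/\gamma$ | $d$ |
| $\lambda$-strongly convex | $\lambda I$ | $9G^2/\lambda$ | $1$ |

**Algorithm 1.** Create one expert for each $\tau\in\mathcal T=\{T2^{-j}:0\le j\le\lfloor\log_2T\rfloor\}$. Give it any starting point $z_1^\tau\in\Omega$ and a prior probability $\omega_1^\tau\propto\tau$. In round $t$:

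1. Play $w_t=\sum_\tau\omega_t^\tau z_t^\tau$, observe $g_t$, and form $\ell_t$.
2. Set $\omega_{t+1}^\tau\propto\omega_t^\tau\exp(-\ell_t(z_t^\tau)/\kappa)$.
3. If $\tau<p^2$, use $A_t^\tau=A_0^\tau=(G\sqrt\tau/B)I$. Otherwise use $A_t^\tau=\frac\tau{\tau+1}A_{t-1}^\tau+M_t$, with $A_0^\tau=(\kappa p/B^2)I$.
4. Set $z_{t+1}^\tau=\arg\min_{z\in\Omega}\big\{\langle\nabla\ell_t(z_t^\tau),z\rangle+\frac12\|z-z_t^\tau\|_{A_t^\tau}^2\big\}$.

The ingredients are known. Discounted Newton steps and their aggregation come from Yuan and Lamperski (2020), shared surrogates from van Erven and Koolen (2016), and a nonuniform prior over step sizes from Zhang et al. (2018b). Passing from discounted to dynamic regret appears in Ahn et al. (2024). The analysis through Lemma 1 is new.

### 3.3 Theoretical Guarantees

Let $r_p(\tau)=\min\{p,\sqrt\tau\}$.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies, for every real $\tau\in[1,T]$,

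$$
\mathbb E\operatorname{D-Regret}\le\min\{4\tau V_T,12\tau^2W_T\}+
\begin{cases}
4GB\,T/\sqrt\tau,&\text{convex},\\[1mm]
(2GB+3\kappa)\,T\,r_p(\tau)/\tau+\kappa p\ln(1+T/p^2),&\text{curved}.
\end{cases}
$$

In the curved classes, the algorithm can also be made strongly adaptive. Add IFLH, run on the $\ell_t$, as an expert of prior weight $1/2$. After each update, mix the weights with the prior in proportion $1/T$ (Herbster and Warmuth, 1998). Every expert then has $\omega_t\ge\omega_1/T$ and

$$\omega_{t+1}\ge(1-1/T)\,\omega_t\,e^{(\ell_t(w_t)-\ell_t(z_t))/\kappa}.$$

So the surrogate regret against every expert on every interval is $O(\kappa\log T)$. Since $\ln T\le2p+\ln(1+T/p^2)$, the bound of Theorem 1 keeps its order.

## 4. From Adaptive to Dynamic at Second Order

We state the conversion theorem, show that higher orders give nothing further, and then specialize to the three function classes.

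### 4.1 Second-Order Conversion

For an interval $\mathcal I_i$, let $V_T(i)$ and $W_T(i)$ be the quantities $V_T$ and $W_T$ computed from the subsequence $(f_t)_{t\in\mathcal I_i}$ alone.

**Theorem 2.** For all continuous losses and all decisions,

$$
\operatorname{D-Regret}\le\min_{\mathcal I_1,\dots,\mathcal I_n}\ \sum_{i=1}^n\ \min_{\tau\in[|\mathcal I_i|]}\left(\Big\lceil\frac{|\mathcal I_i|}\tau\Big\rceil\operatorname{SA-Regret}(T,\tau)+\min\Big\{2\tau V_T(i),\ \tfrac23\tau^2W_T(i)\Big\}\right),
$$

where the outer minimum is over all partitions of $[T]$ into intervals. Under Assumption 1, the same bound holds for $\mathbb E\operatorname{D-Regret}$, with $\operatorname{SA-Regret}(T,\tau)$ replaced by any deterministic upper bound on the strongly adaptive regret for the samples $\hat f_t$.

Choosing $\tau=|\mathcal I_i|$ and the first entry of the last minimum gives exactly (1).

### 4.2 Higher Orders and Lower Bounds

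Fix $K\ge2$ and $T\ge\max\{8,2K\}$. A loss sequence *obeys* $\mathbf v\in[0,\infty]^K$ if $V_T^{(k)}\le v_k$ for all $k\in[K]$. Define

$$
\phi(L)=\min\Big\{\frac T{L^2},\frac{v_1}L\Big\},\qquad
\psi(L)=\min_{2\le k\le K}v_kL^{k-2},\qquad
\overline W=\inf_{0<L\le T}\max\{\phi(L),\psi(L)\}.
$$

The next lemma is a discrete inequality of Landau–Kolmogorov type.

**Lemma 2.** If the losses obey $\mathbf v$ and $\|f_t\|_\infty\le1$ for all $t$, then $W_T\le C_K\overline W$, where $C_K$ depends only on $K$.

Together with Theorem 1, this suggests the rate

$$
\Psi_p(\mathbf v)=\min_{1\le\tau\le T}\Big\{\frac{T\,r_p(\tau)}\tau+\min\{T,\ \tau v_1,\ \tau^2\overline W\}\Big\}.
$$

In the next two theorems, $\Omega$ is the unit ball, $G=5$, $\alpha=1/50$ and $\lambda=1/2$. All implied constants depend only on $K$.

**Theorem 3.** Let $d\ge2$ and $\mathbf v\in[0,\infty]^K$. Under Assumption 1 and gradient feedback, the minimax expected dynamic regret over losses that obey $\mathbf v$ is

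- $\Theta\big(\Psi_\infty(\mathbf v)\big)$ for convex functions, provided $d\ge\sqrt T$;
- $\Theta\big(\Psi_d(\mathbf v)+d\ln(1+T/d^2)\big)$ for exp-concave functions;
- $\Theta\big(\Psi_1(\mathbf v)+\ln T\big)$ for strongly convex functions.

Algorithm 1 attains these rates without knowing $K$ or $\mathbf v$. The lower bounds hold for randomized learners that know both.

If only one order $k\ge2$ is constrained, then $\overline W=\max\{1/T,\ T(v_k/T)^{2/k}\}$. Table 1 lists the resulting rates.

**Table 1.** Minimax rates under a single budget $v_k\le T$, with static terms omitted. The exp-concave rate is the smaller of its entry and the convex entry.

| | $k=1$ | $k\ge2$ |
|---|---|---|
| convex | $T^{2/3}v_1^{1/3}$ | $T^{3/5}+T(v_k/T)^{2/(5k)}$ |
| exp-concave | $\sqrt{dTv_1}$ | $d^{2/3}\big(T^{1/3}+T(v_k/T)^{2/(3k)}\big)$ |
| strongly convex | $\sqrt{Tv_1}$ | $T^{1/3}+T(v_k/T)^{2/(3k)}$ |

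The terms $T^{3/5}$ and $T^{1/3}$ remain when $v_2=0$, that is, for losses affine in time. The reason is that a drifting minimizer keeps entering regions where the learner has not yet measured the loss. In high dimension, this obstacle does not need noise.

**Theorem 4.** Let $q\ge1$ be an integer and $d>24qT$. Suppose a randomized learner makes at most $q$ queries per round. Each query returns the exact value and a subgradient of a current or past loss at a chosen point. For every $\mathbf v$, there are deterministic convex losses obeying $\mathbf v$, and a choice of subgradients bounded by $G$, such that

$$\mathbb E\operatorname{D-Regret}\ge c_K\Psi_\infty(\mathbf v)/q.$$

For strongly convex losses, the same holds with $\Psi_1(\mathbf v)$.

### 4.3 Convex Functions

**Corollary 5.** Under Assumption 1, the method of Jun et al. (2017) has expected dynamic regret $O\big(\sqrt{T\log T}+T^{4/5}W_T^{1/5}\log^{2/5}T\big)$. Algorithm 1 has

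$$
\mathbb E\operatorname{D-Regret}=O\big(\sqrt T+\min\{T^{2/3}V_T^{1/3},\ T^{4/5}W_T^{1/5}\}\big).
$$

The first-order term also follows from Zhang et al. (2018b) with piecewise constant comparators. The second-order term is new. Suppose $f_t=F(t/T,\cdot)$, where $F$ has two bounded derivatives in time. Then $W_T=O(1/T)$ by Lemma 1, and the bound is $O(T^{3/5})$. No smoothness in $w$ is required.

### 4.4 Exponentially Concave Functions

**Corollary 6.** Under Assumption 1 and exp-concavity, IFLH has expected dynamic regret $O\big(d\log T+(dT\log T)^{2/3}W_T^{1/3}\big)$. Algorithm 1 has

$$
\mathbb E\operatorname{D-Regret}=O\big(d\log T+\min\{\sqrt{dTV_T},\ (dT)^{2/3}W_T^{1/3}\}\big).
$$

Even the first-order term improves on the rate $d\sqrt{TV_T\log T}$ of Zhang et al. (2018a). Retuning the block length in their proof would give $\sqrt{dTV_T\log T}$. Corollary 6 removes the logarithm, and Theorem 3 shows that the factor $\sqrt d$ is necessary.

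### 4.5 Strongly Convex Functions

**Corollary 7.** Under Assumption 1 and strong convexity, IFLH has expected dynamic regret $O\big(\log T+(T\log T)^{2/3}W_T^{1/3}\big)$. Algorithm 1 has

$$
\mathbb E\operatorname{D-Regret}=O\big(\log T+\min\{\sqrt{TV_T},\ T^{2/3}W_T^{1/3}\}\big).
$$

In this class, Lemma 1 with $h=1$ gives $\lambda\sum_t\|w_{t+1}^*-w_t^*\|^2\le W_T$. Up to logarithms, the second-order term can therefore also be obtained by combining Lemma 1 with the path-length bounds of Section 2.3.

## 5. Analysis

This section proves the theorems and corollaries. The lemmas are proved in the appendices.

### 5.1 Proof of Theorem 1

**Surrogates.** For all $u\in\Omega$,

$$
\hat f_t(w_t)-\hat f_t(u)\le\ell_t(w_t)-\ell_t(u).\tag{2}
$$

For convex and strongly convex functions, this follows from the definitions. For exp-concave functions, it is Lemma 3 of Hazan et al. (2007).

In the exp-concave case, $\nabla\ell_t(u)=(1+\gamma\langle g_t,u-w_t\rangle)g_t$, and the scalar factor has absolute value at most $9/8$. In the strongly convex case, strong monotonicity of subgradients gives $\lambda\|u-w_t\|\le2G$, so $\|\nabla\ell_t\|\le3G$. In both cases $\nabla\ell_t\nabla\ell_t^\top\preceq\kappa M_t$, and hence $\ell_t$ is $(1/\kappa)$-exp-concave.

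**Aggregation.** Fix $\tau\in\mathcal T$ and drop the superscript. Its prior weight is at least $\tau/(2T)$. The standard bounds for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapters 2 and 3) give regret at most $\kappa\ln(2T/\tau)$ for $(1/\kappa)$-exp-concave losses. For linear losses with range at most $GB$, they give $\kappa\ln(2T/\tau)+T(GB)^2/(8\kappa)$. For $x\ge1$ we have $\ln(2x)\le x$ and $\ln(2x)+\frac18\le2\sqrt x$. Therefore

$$
\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(z_t)\big)\le
\begin{cases}2GBT/\sqrt\tau,&\text{convex},\\ \kappa T/\tau,&\text{curved}.\end{cases}\tag{3}
$$

**One expert.** Let $\rho=\tau/(\tau+1)$ and $\nabla_t=\nabla\ell_t(z_t)$. The point $z_{t+1}$ is the $A_t$-projection of $z_t-A_t^{-1}\nabla_t$ onto $\Omega$. Also, $\ell_t(z_t)-\ell_t(u)=\langle\nabla_t,z_t-u\rangle-\frac12\|z_t-u\|_{M_t}^2$. Since projections are nonexpansive,

$$
\ell_t(z_t)-\ell_t(u)\le\tfrac\rho2\|z_t-u\|_{A_{t-1}}^2-\tfrac12\|z_{t+1}-u\|_{A_t}^2+E_t.\tag{4}
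$$

Here $E_t=\frac12\|\nabla_t\|_{A_t^{-1}}^2$ if $\tau\ge p^2$. If $\tau<p^2$, then $E_t$ has the additional term $\frac12(1-\rho)GB\sqrt\tau$.

For each integer $s\ge1$, put $u=w_s^*$ in (4), multiply by $(1-\rho)\rho^{s-t}$, and sum over $1\le t\le\min\{s,T\}$. The quadratic terms telescope to at most $\frac12(1-\rho)\rho^sB^2\|A_0\|$. Now sum over all $s\ge1$. Every round receives total weight one, so

$$
\sum_{t=1}^T\Big(\ell_t(z_t)-\sum_{h\ge0}(1-\rho)\rho^h\ell_t(w_{t+h}^*)\Big)\le R:=\tfrac12B^2\|A_0\|+\sum_{t=1}^TE_t.\tag{5}
$$

**Bounding $R$.** If $\tau<p^2$, the class is convex or exp-concave, so $\|\nabla_t\|\le9G/8$. This gives $R\le2GBT/\sqrt\tau$.

Now let $\tau\ge p^2$. In the exp-concave case, the inequality $1-x\le-\ln x$, applied to the eigenvalues of $\rho A_t^{-1}A_{t-1}$, gives

$$
E_t\le\frac\kappa2\operatorname{tr}(A_t^{-1}M_t)\le\frac\kappa2\ln\frac{\det A_t}{\det(\rho A_{t-1})}.
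$$

We have $\ln(1/\rho)\le1/\tau$ and $\frac1d\operatorname{tr}(A_0^{-1}A_T)\le1+T/d^2$. By the AM–GM inequality,

$$\sum_tE_t\le\frac{\kappa d}2\Big(\frac T\tau+\ln\Big(1+\frac T{d^2}\Big)\Big).$$

In the strongly convex case, $A_t\succeq\lambda\frac{1-\rho^t}{1-\rho}I$ and $\rho^{-t}\ge1+t/\tau$. Hence $E_t\le\frac\kappa2(\frac1\tau+\frac1t)$. In both cases,

$$R\le2\kappa pT/\tau+\kappa p\ln(1+T/p^2).$$

**Conclusion.** Add (3) and (5), apply (2), and take expectations. The minimizers are deterministic and $w_t$ is independent of $\hat f_t$, so each $\hat f_t$ may be replaced by $f_t$. Thus $\mathbb E\operatorname{D-Regret}$ is at most the bound in (3), plus the bound on $R$, plus

$$
\sum_{h\ge0}(1-\rho)\rho^h\sum_{t=1}^TD(t,t+h)\le\min\{2\tau V_T,\ 3\tau^2W_T\}.
$$

The last step uses Lemma 1 and the moments $\tau$ and $\tau+2\tau^2$ of the geometric distribution.

For an arbitrary $\tau\in[1,T]$, use a point of $\mathcal T$ in $[\tau,2\tau]$, and note that $r_p(\tau)/\tau$ is decreasing. ∎

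### 5.2 Proof of Theorem 2

Fix $\mathcal I_i$ and $\tau$. Cover $\mathcal I_i$ by $\lceil|\mathcal I_i|/\tau\rceil$ blocks of exactly $\tau$ rounds. The blocks are consecutive and disjoint, except that the last one is aligned with the right end of $\mathcal I_i$. Every round lies in at most two blocks.

On a block $\mathcal J$, compare the learner with $w_s^*$ and average over $s\in\mathcal J$:

$$
\sum_{t\in\mathcal J}\big(f_t(w_t)-f_t(w_t^*)\big)\le\operatorname{SA-Regret}(T,\tau)+\frac1\tau\sum_{s,t\in\mathcal J}D(t,s).\tag{6}
$$

The summands on the left are nonnegative, so summing (6) over the blocks bounds the dynamic regret on $\mathcal I_i$. Each ordered pair $(s,t)$ occurs at most twice. By Lemma 1 applied to $(f_t)_{t\in\mathcal I_i}$, the last terms of (6) add up to at most

$$
\frac2\tau\sum_{h=1}^{\tau-1}\min\{2hV_T(i),\ h^2W_T(i)\}\le\min\Big\{2\tau V_T(i),\ \tfrac23\tau^2W_T(i)\Big\}.
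$$

Summing over $i$ proves the first claim. For random samples, (6) holds in expectation because the comparators $w_s^*$ are deterministic. The rest of the argument is unchanged. ∎

### 5.3 Proof of Corollaries 5–7

Apply Theorem 1, or Theorem 2 with a single interval and the guarantees of Section 2.2. Apart from the logarithmic term of Theorem 1, each bound has the form $O(AT\tau^{-\beta}+\tau^jX)$. Here $A\ge1$, $\beta\in\{\frac12,1\}$, and $(j,X)$ is $(1,V_T)$ or $(2,W_T)$.

Let $\tau_*=(AT/X)^{1/(j+\beta)}$.

- If $1\le\tau_*\le T$, the choice $\tau=\lceil\tau_*\rceil$ gives $O\big((AT)^{j/(j+\beta)}X^{\beta/(j+\beta)}\big)$.
- If $\tau_*<1$, that expression is at least $T$, and the trivial bound $GBT$ suffices.
- If $\tau_*>T$, the choice $\tau=T$ gives the static term $O(AT^{1-\beta})$. ∎

### 5.4 A Common Setup for the Lower Bounds

We first choose the scales.

**Lemma 3.** For every $p\in[1,\infty]$, there are reals $1\le\tau\le L_0\le T$ with the following properties. Put $r=r_p(\tau)$, $\epsilon=r/\tau$ and $a=\epsilon L_0^2/\tau^2$. Then $\Psi_p(\mathbf v)\le2T\epsilon$ and $\epsilon\le a\le1$, and one of three cases holds:

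- **(P)** $TaL_0^{-k}\le v_k$ for all $k\in[K]$;
- **(A)** $L_0=T$ and $a\le v_1$;
- **(S)** $L_0=\tau=T$.

The three cases lead to periodic, affine and stationary drift, respectively.

**The clock.** Let $L=\max\{8,\lceil L_0\rceil\}$, so that $L_0\le L\le\min\{8L_0,T\}$. Divide time into epochs of length $L$, and let $e(t)$ be the epoch of round $t$. For the $i$-th round $t$ of an epoch, put

$$
\theta_t=2i/L-1\ \text{ in (P)},\qquad\theta_t=t/T-1/2\ \text{ in (A)},\qquad\theta_t=0\ \text{ in (S)}.
$$

A round is *active* if its epoch is complete and $|\theta_t|\le1/2$. Complete epochs cover at least $T/2$ rounds, and at least $T/6$ rounds are active.

**Cutoffs.** Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Put $\zeta(x)=x\chi(x)$. Fix an absolute constant $c\in(0,\frac12]$ so small that $c|\zeta''|\le\frac14$, and that $c\chi(x)\zeta(y)$ has gradient norm at most $\frac12$ and Hessian norm at most $\frac14$. Below, $c_1>0$ is a sufficiently small constant depending only on $K$.

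**Budgets.** Both constructions have the form

$$
f_t=F+\zeta(\theta_t)P+\chi(\theta_t)Q_{e(t)},\qquad\|P\|_\infty,\ \|Q_e\|_\infty\le16c_1a/c.\tag{7}
$$

Every such sequence obeys $\mathbf v$, for the following reasons.

- In (S), it is constant in time.
- In (A), it is affine in $t$, and $V_T\le\|P\|_\infty\le v_1$.
- In (P), all derivatives of $\chi$ and $\zeta$ vanish at $\pm1$. So $f_t(w)$ extends to a smooth function of real $t$, with $k$-th derivative $O(c_1aL^{-k})$ uniformly in $w$. Hence $V_T^{(k)}=O(c_1TaL_0^{-k})$, which is at most $v_k$ for small $c_1$.

**A moving well.** For $0<b\le1$, define

$$
U_t(x)=\frac{x^2}2-\frac{b^2}c\,\zeta(\theta_t)\,\zeta(cx/b),\qquad s_t=b\theta_t.
$$

Then $\frac34\le U_t''\le\frac54$ and $|U_t'(0)|\le b$. In active rounds, $|s_t|\le b/2$ and

$$
U_t(x)=x^2/2-s_tx\qquad\text{for }|x|\le b.\tag{8}
$$

The well supplies the term $P$ of (7), with $\|P\|_\infty\le b^2/c$. We write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$.

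### 5.5 Proof of Theorem 3

**Upper bound.** Subtract the constant $f_t(0)$ from $f_t$ and $\hat f_t$. This changes neither the algorithm nor its regret. It at most doubles every variation, and it makes $\|f_t\|_\infty\le5$. After rescaling, Lemma 2 gives $W_T=O(\overline W)$. Theorem 1 and the trivial bound $GBT$ give the claim.

**Construction.** For the lower bound, take $p=1$ or $p=d$. The convex case follows from the exp-concave case, because $\Psi_d=\Psi_\infty$ when $d\ge\sqrt T$.

We use an Assouad-type argument. As in Li et al. (2026), revealing one random coordinate per round produces the dependence on $d$. With the scales of Lemma 3, set

$$
N=\max\{1,\lfloor L_0/(8\tau)\rfloor\},\quad m=\max\{1,\lfloor r/2\rfloor\},\quad\delta^2=c_1\epsilon,\quad b=4N\delta.
$$

Then $L_0/(16\tau)\le N\le L_0/\tau$, $8N\le L$, and $r/4\le m\le\min\{r,d-1\}$. It follows that

$$
b^2\le16c_1a\le1,\qquad m\delta^2\le c_1,\qquad L\delta^2\le512c_1Nm\le Nm/10.\tag{9}
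$$

Draw independent uniform signs $\sigma_{e,i,j}$, for every epoch $e$, every $0\le i<N$ and every $j\in[m]$. Define

$$
F_{t,j}(x,y_j)=U_t(x)+\frac{y_j^2}2-c\delta^2\chi(\theta_t)\sum_{i=0}^{N-1}\sigma_{e(t),i,j}\,\chi(x/\delta-2i)\,\zeta(y_j/\delta).
$$

At most one term of the sum is nonzero at any point. So the Hessian of $F_{t,j}$ lies between $\frac12I$ and $\frac32I$, and its gradient at the origin has norm at most $2$.

In each round, draw $J$ uniformly from $[m]$. Independently draw $\xi_1,\xi_2$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Let

$$
\hat f_t(w)=F_{t,J}(x,y_J)+\xi_1x+\xi_2y_J.
$$

On $\Omega$, the gradient has norm at most $\frac32+2+\sqrt2\le5$. The function is $\frac12$-strongly convex in $(x,y_J)$, and is therefore $\frac1{50}$-exp-concave.

When $p=1$, we have $m=1$, and we add $\frac12\sum_{j\ge2}y_j^2$. This makes $\hat f_t$ strongly convex and preserves the gradient bound. It reveals nothing and can only increase the excess loss below.

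Given the signs, the mean loss is $f_t=\frac1m\sum_jF_{t,j}$, plus the added term if $p=1$. It has the form (7), so it obeys $\mathbf v$.

**The cost of an unknown sign.** Say that an active round *visits* $i$ if $|s_t/\delta-2i|\le\frac12$. This confines $\theta_t$ to a subinterval of $(-\frac12,\frac12)$ of length $1/(4N)$. So each $i$ is visited at least $\lfloor L/(8N)\rfloor\ge L/(16N)$ times in each complete epoch. In case (S), this holds because $N=1$ and every round visits $0$.

In a round of epoch $e$ that visits $i$, equation (8) shows that the gradient of $F_{t,j}$ vanishes at $(s_t,c\delta\sigma_{e,i,j})$. These minimizers share their first coordinate, and by (9) they form a point of $\Omega$. Strong convexity gives

$$
f_t(w)-f_t(w_t^*)\ge\frac1{4m}\sum_{j=1}^m(y_j-c\delta\sigma_{e,i,j})^2.\tag{10}
$$

**Information.** Condition on the learner's random seed, and reveal $J$ in every round. The observed gradient depends on at most one sign, whose index is determined by $t$, $w_t$ and $J$. Thus the signs remain independent under the posterior, and at most one posterior mean changes per round.

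Flipping the relevant sign translates the two-dimensional observation by a vector of norm at most $\delta$. Every unit directional derivative of the square root of the noise density has squared $L^2$ norm $\pi^2/4$. The two possible observation densities $\mathsf p_\pm$ therefore satisfy

$$\int(\sqrt{\mathsf p_+}-\sqrt{\mathsf p_-})^2\le\pi^2\delta^2/4.$$

Suppose the sign currently equals $+1$ with posterior probability $\beta$. The expected squared change of its posterior mean is

$$
4\beta^2(1-\beta)^2\int\frac{(\mathsf p_+-\mathsf p_-)^2}{\beta\mathsf p_++(1-\beta)\mathsf p_-}
\le\int\frac{(\mathsf p_+-\mathsf p_-)^2}{\mathsf p_++\mathsf p_-}
\le2\int(\sqrt{\mathsf p_+}-\sqrt{\mathsf p_-})^2\le5\delta^2.
$$

Let $\mu_{e,i,j}$ be the posterior mean of $\sigma_{e,i,j}$ after round $T$. Posterior means are martingales starting at zero, and the signs of an epoch affect only its $L$ rounds. By (9),

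$$
\sum_{i,j}\mathbb E\mu_{e,i,j}^2\le5L\delta^2\le Nm/2.
$$

The learner's coordinate $y_j$ in any round is determined by the full history. Hence $\mathbb E(y_j-c\delta\sigma_{e,i,j})^2\ge c^2\delta^2(1-\mathbb E\mu_{e,i,j}^2)$. Summing (10) over the visits gives

$$
\mathbb E\operatorname{D-Regret}\ge\Big\lfloor\frac TL\Big\rfloor\cdot\frac L{16N}\cdot\frac{c^2\delta^2}{4m}\cdot\frac{Nm}2\ge\frac{c^2c_1}{256}T\epsilon\ge\frac{c^2c_1}{512}\Psi_p(\mathbf v).
$$

Some fixed choice of signs attains at least this average.

**The static term.** This part is a standard Bayesian argument. Denote all $d$ coordinates by $y_j$. Draw $y_1^*,\dots,y_p^*$ independently, each distributed as $\xi_1/\sqrt p$. In every round, draw fresh $J\in[p]$ and $\xi_1$, and use

$$\hat f_t=\tfrac12y_J^2-(y_J^*+\xi_1)y_J.$$

If $p=1$, add $\frac12\sum_{j\ge2}y_j^2$. These losses belong to the required class, and all their variations vanish. The excess loss is at least $\frac1{2p}\sum_{j\le p}(y_j-y_j^*)^2$.

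The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error from $n$ independent observations below by $1/(nI+I_0)$. Here $I$ and $I_0$ are the Fisher informations of one observation and of the prior. In our case $I=\pi^2$ and $I_0=\pi^2p$.

Before round $t$, each coordinate has been observed $(t-1)/p$ times on average. Conditioning on the indices $J$ and applying Jensen's inequality gives

$$
\mathbb E\operatorname{D-Regret}\ge\frac1{2\pi^2}\sum_{t=1}^T\frac p{t-1+p^2}\ge\frac p{2\pi^2}\ln\Big(1+\frac T{p^2}\Big).
$$

The larger of the two lower bounds is at least half their sum. ∎

### 5.6 Proof of Theorem 4

**Construction.** We place the pieces of a maximum-type function, in the manner of Nemirovski and Yudin (1983), along the route of the moving well. Take $(p,\lambda')=(\infty,0)$ for convex functions and $(p,\lambda')=(1,\frac12)$ for strongly convex functions. With the scales of Lemma 3, set

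$$
\eta=c_1\epsilon/q,\qquad b=\sqrt\eta\,L_0/\tau,\qquad\nu_t=s_t/2.
$$

Give each active round $t$ its own set $\Gamma_t$ of $24q$ coordinates of $y$. For $j\in\Gamma_t$, draw an independent uniform sign $\sigma_j$, and let

$$h_j(x)=\nu_tx-\frac{\nu_t^2}2=\frac{x^2}2-\frac{(x-\nu_t)^2}2.$$

With $j$ ranging over the coordinates assigned to epoch $e\ge1$, define

$$
H_0=\frac{x^2}2+\max_i|y_i|,\qquad H_e=\max\Big\{H_0-2\eta,\ \max_j\big(h_j(x)+\sigma_jy_j\big)\Big\},
$$

$$
f_t=U_t(x)+\frac{\lambda'}2\|y\|^2+(1-\chi(\theta_t))H_0+\chi(\theta_t)H_{e(t)}.
$$

An empty maximum is $-\infty$. Each $f_t$ is $\lambda'$-strongly convex, with subgradients of norm at most $\frac94+\sqrt2\le5$ on $\Omega$. We have $H_0-2\eta\le H_e\le H_0$ and $\eta\le b^2\le c_1a$. So (7) holds with $Q_e=H_e-H_0$, and the sequence obeys $\mathbf v$.

**The optimum.** Fix an active round $t$. Call an active round $t'$ of the same epoch *near* if $(\nu_{t'}-\nu_t)^2\le2\eta$. In cases (P) and (A),

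$$|\nu_{t'}-\nu_t|\ge\frac{b|t-t'|}{2L}\ge\frac{\sqrt\eta\,|t-t'|}{16\tau}.$$

Hence at most $47\tau$ rounds are near. This also holds in case (S), where $\tau=T$.

Take $x=\nu_t$. Set $y_j=-\eta\sigma_j$ on the coordinates of near rounds, and $y_j=0$ elsewhere. Then

$$
\|y\|^2\le47\tau\cdot24q\,\eta^2=1128\,c_1r\eta\le r\eta\le c_1.
$$

So the point lies in $\Omega$. Also $\frac{\lambda'}2\|y\|^2\le\eta/4$, because $r=1$ whenever $\lambda'>0$. At this point, every entry in the definition of $H_{e(t)}$ is at most $\nu_t^2/2-\eta$. By (8), for every choice of signs,

$$
f_t(w_t^*)\le-\nu_t^2-\eta/2.\tag{11}
$$

**The oracle.** To answer a query $(x,y)$ about a loss of epoch $e$, scan the coordinates of that epoch in decreasing order of $h_j(x)+|y_j|$, breaking ties by index. Expose each sign in turn. Stop at the first $j$ with $\sigma_jy_j=|y_j|$, or when the list ends.

No later piece can exceed the piece at which the scan stopped. So the scanned signs determine the value of $H_e$ and one of its subgradients, and hence those of the loss. For fixed signs, this is a fixed subgradient selection.

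Reveal all exposed signs to the learner. The other signs remain independent and uniform. Each newly exposed sign stops the scan with probability at least $1/2$, so a query exposes at most two new signs in expectation. The expected number of groups $\Gamma_t$ that are ever fully exposed is therefore at most $2qT/(24q)=T/12$.

**The regret.** Suppose $t$ is active and some $j\in\Gamma_t$ is unexposed when $w_t=(x,y)$ is chosen. The convex function $U_t+h_j$ has derivative zero at $\nu_t$, where its value is $-\nu_t^2$. Thus

$$
f_t(w_t)\ge U_t(x)+h_j(x)+\sigma_jy_j\ge-\nu_t^2+\sigma_jy_j.
$$

The last term has conditional mean zero. By (11), the conditional expected regret of this round is at least $\eta/2$. All other rounds have nonnegative regret, so

$$
\mathbb E\operatorname{D-Regret}\ge\Big(\frac T6-\frac T{12}\Big)\frac\eta2\ge\frac{c_1}{48q}\Psi_p(\mathbf v).
$$

Some fixed choice of signs attains at least this average. ∎

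## 6. Conclusions and Future Work

Strongly adaptive regret controls dynamic regret through the second differences of the losses as well as the first. This improves the guarantees of existing methods polynomially under smooth drift. Under stochastic gradient feedback, these two orders determine the minimax rate for any collection of variation budgets, and one algorithm per class attains it up to constants.

Our convex lower bounds, and both lower bounds for exact gradients, use a dimension that grows with $T$. We have not determined the corresponding rates in fixed dimension. The lower bounds also restrict the learner to local queries. A learner that sees each sampled function in full may be able to exploit orders above two, and its minimax rate remains to be found.

## Appendix A. Proof of Lemma 1

By the definition of $D$,

$$
D(t,t+h)+D(t+h,t)=(f_{t+h}-f_t)(w_t^*)-(f_{t+h}-f_t)(w_{t+h}^*).
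$$

The function $f_{t+h}-f_t$ is nonzero for only finitely many $t$. Sum over $t\in\mathbb Z$ and shift the index of the second term by $h$. This gives the identity.

For the upper bound, write

$$
f_{t+h}-2f_t+f_{t-h}=\sum_{i=0}^{h-1}(\Delta f_{t+i}-\Delta f_{t-h+i})=\sum_{i,j=0}^{h-1}\Delta^2f_{t-h+i+j}.
$$

The extended sequence satisfies $\sum_{t\in\mathbb Z}\|\Delta f_t\|_\infty=V_T$ and $\sum_{t\in\mathbb Z}\|\Delta^2f_t\|_\infty=W_T$. Taking norms and summing gives the bounds $2hV_T$ and $h^2W_T$. The first representation with $h=1$ also gives $W_T\le2V_T$.

Finally, $W_T=\|\Delta f_1\|_\infty+V_T^{(2)}+\|\Delta f_{T-1}\|_\infty$. For each $t\in[T-1]$, the triangle inequality gives

$$\|\Delta f_1\|_\infty+\|\Delta f_{T-1}\|_\infty\le2\|\Delta f_t\|_\infty+V_T^{(2)}.$$

Averaging over $t$ completes the proof. ∎

## Appendix B. Proof of Lemma 2

Put $V_T^{(0)}=\sum_{t=1}^T\|f_t\|_\infty$ and $v_0=T$, so that $V_T^{(0)}\le v_0$. Fix $1\le i<K$. The sequence $b_t=\Delta^{i-1}f_t$ has length $n=T-i+1\ge T/2$.

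Let $0<l\le T/4$ and $h=\lceil l\rceil$, so that $2h\le n+1$. For $t\le n-h$, compare $\Delta b_t$ with the average of $\Delta b_t,\dots,\Delta b_{t+h-1}$:

$$
\|\Delta b_t\|_\infty\le\frac{\|b_{t+h}\|_\infty+\|b_t\|_\infty}h+\sum_{s=t}^{t+h-2}\|\Delta^2b_s\|_\infty.
$$

Every remaining $t\le n-1$ satisfies $t\ge h$, so we can use the average of $\Delta b_{t-h+1},\dots,\Delta b_t$ in the same way. Summing over $t$ gives

$$
V_T^{(i)}\le\frac4lV_T^{(i-1)}+2l\,V_T^{(i+1)}.
$$

Fix $0<L\le T$ and let $X_i=L^iV_T^{(i)}$. For $\varepsilon\in(0,1]$, the choice $l=\varepsilon L/4$ yields

$$
X_i\le\frac{16}\varepsilon X_{i-1}+\frac\varepsilon2X_{i+1}.\tag{12}
$$

Fix $j\in\{0,1\}$. We claim that $X_i\le C(i,\varepsilon)X_j+\varepsilon X_{i+1}$ for all $j\le i<K$ and $\varepsilon\in(0,1]$. This is trivial for $i=j$. For the induction step, insert the claim for $(i-1,\varepsilon/32)$ into (12), and move $X_i/2$ to the left side.

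Chaining the claim with $\varepsilon=1$ gives $X_1+X_2\le C_K'(X_j+X_k)$ for every $2\le k\le K$. By Lemma 1, $L^2W_T\le2X_2+4X_1$. Hence

$$W_T\le4C_K'\big(v_jL^{j-2}+v_kL^{k-2}\big).$$

Minimizing over $j$, $k$ and $L$ proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Compare the two continuous functions

$$\tau\mapsto Tr_p(\tau)/\tau\qquad\text{and}\qquad\tau\mapsto\min\{T,\tau v_1,\tau^2\overline W\}$$

on $[1,T]$. The first is decreasing and equals $T$ at $\tau=1$. The second is nondecreasing and at most $T$.

If the second is smaller at $\tau=T$, take $L_0=\tau=T$. Then $\Psi_p(\mathbf v)\le2T\epsilon$ and $a=\epsilon\le1$. This is case (S).

Otherwise the two functions agree at some $\tau$, and again $\Psi_p(\mathbf v)\le2T\epsilon$. Put

$$
\Lambda=T\epsilon/\tau^2=\min\{\phi(\tau),\overline W\},\qquad L_0=\max\{L\in[\tau,T]:\phi(L)\ge\Lambda\}.
$$

Then $a=\Lambda L_0^2/T\ge\epsilon$. The inequality $\phi(L_0)\ge\Lambda$ says that $a\le1$ and $Ta/L_0\le v_1$. If $L_0=T$, this is case (A).

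If $L_0<T$, every $L\in(L_0,T]$ has $\phi(L)<\Lambda\le\overline W$. The definition of $\overline W$ then forces $\psi(L)\ge\Lambda$. Letting $L$ decrease to $L_0$ gives $v_k\ge\Lambda L_0^{2-k}=TaL_0^{-k}$ for all $2\le k\le K$. This is case (P). ∎

## References

*Adaptive continuum-armed bandits under Hölder gap drift.* arXiv:2612.11488, 2026.

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024.

D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.

D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *AISTATS*, 2022.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.

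N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

X. Chen, Y. Wang, and Y.-X. Wang. Nonstationary stochastic optimization under $L_{p,q}$-variation measures. *Operations Research*, 67(6), 2019.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.

J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *NIPS*, 2012.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. *Electronic Colloquium on Computational Complexity*, 88, 2007.

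M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

S. Jia, Q. Xie, N. Kallus, and P. I. Frazier. Smooth non-stationary bandits. arXiv:2301.12366, 2023.

K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.

Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.

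Y.-H. Wang, P. Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.

J. Yuan and A. Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. *AAAI*, 2020.

L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018a. arXiv:1701.07570.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018b.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
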